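# Three Reflections Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary reflection is a Householder reflection whose normal vector is computed from its own input. Mathiasen and Hvilshøj (2020) used one such reflection to represent an orthogonal matrix. We extend their theorem from orthogonal matrices to *all* diffeomorphisms of the sphere: three auxiliary reflections suffice in every dimension, two if orientation is preserved, and one if there are no fixed points. These numbers are optimal in $\mathbb R^d$ for every $d\ge3$. We also find the exact number needed for each orthogonal matrix and for universal approximation by neural networks. Finally, we determine exactly which invertible weight matrices $W$ make $H(Wx)x$ invertible.

## 1 Introduction

An orthogonal $d\times d$ matrix can require $d$ Householder reflections, and evaluating them in sequence is slow on parallel hardware. Mathiasen and Hvilshøj (2020), hereafter MH, proposed computing the normal vector with a neural network. Their main theorem states that one such *auxiliary reflection* represents any orthogonal matrix. They also gave a sufficient condition for invertibility.

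Auxiliary reflections are nonlinear, so orthogonal matrices are only a small part of what they might represent. Their one evident restriction is that they preserve norms. Can a number of auxiliary reflections that does not grow with $d$ represent every smooth invertible map of the sphere?

We prove that three can, and that two cannot. The difficulty comes from fixed points, where the natural choice of normal vector vanishes. We remove all fixed points at once by composing with a single Möbius map. The same difficulty affects the theorem of MH, and we determine exactly when that theorem holds.

### 1.1 Our Results

Let $d\ge2$, let $S$ be the unit sphere of $\mathbb R^d$, and let $H(v)=I-2vv^T/\|v\|^2$ for $v\ne0$. An *auxiliary reflection* is a map
$$f(x)=H(n(x))x,\qquad\text{where the normal } n:S\to\mathbb R^d\setminus\{0\}\text{ is continuous.}$$
Maps of $S$ extend to $\mathbb R^d$ by $f(cx)=cf(x)$ for $c\ge0$. All diffeomorphisms are at least $C^1$.

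**Theorem 1.** *Every diffeomorphism $F$ of $S$ is a composition of at most three invertible auxiliary reflections. Two suffice if $F$ preserves orientation, and one suffices if $F$ has no fixed point. The normal of the last factor is as smooth as $F$, and the other normals are polynomials of degree at most two.*

*For every $d\ge3$, some diffeomorphism needs three auxiliary reflections, and some orientation-preserving diffeomorphism needs two.*

MH represent an orthogonal matrix $U$ using $n(x)=(I-U)x$. If $U$ has eigenvalue $1$, as every product of fewer than $d$ reflections does, their formula reads $0/0$ at the fixed vectors. The convention $H(0)=I$ restores the identity, but the resulting representation can be unstable. Indeed, adding almost any bias to $n$ removes its zeros on $S$. If $d$ is odd and $\det U=1$, the perturbed layer then sends some unit vector $x$ to $-Ux$, however small the bias is (Lemma 9). This is why we require normals without zeros. The correct count for matrices is the following.

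**Theorem 2.** *Let $U\neq I$ be orthogonal and let $r=\operatorname{rank}(I-U)$. The least number of auxiliary reflections whose composition is $U$ equals*
$$\begin{cases}1&\text{if } r=1\text{ or }r=d,\\ 3&\text{if } r\text{ is odd and }3\le r\le d-2,\\ 2&\text{otherwise.}\end{cases}$$
*It is attained with normals that are constant or linear.*

If approximation is enough, the answer depends on the parity of $d$.

**Theorem 3.** *Let $d\ge3$, and put $k=2$ for even $d$ and $k=3$ for odd $d$. Every diffeomorphism of $S$ is a uniform limit of compositions of at most $k$ invertible auxiliary reflections whose normals are $\tanh$ networks with one hidden layer. This fails for $k-1$, even with arbitrary continuous normals.*

Normalizing Flows also need to know when a *given* layer $f(x)=H(Wx)x$ is invertible. This layer is defined on all of $S$ exactly when $W$ is invertible. MH (Theorem 2) prove that $f$ is invertible if $W=W^T$ and $\lambda_{\max}(W)<\frac32\lambda_{\min}(W)$. We give a necessary and sufficient condition. Put
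$$B=W^{-1},\qquad \Sigma=B+B^T,\qquad \alpha=\lambda_{\min}(\Sigma),\qquad\beta=\lambda_{\max}(\Sigma),$$
$$P_t=\Sigma-tI,\qquad R_t=(B-tI)^{-1}.$$

**Theorem 4.** *Let $W$ be invertible. Then $f(x)=H(Wx)x$ is invertible on $\mathbb R^d$ if and only if, for every $t\in(\alpha,\beta)$, the matrix $R_t$ exists and*
$$P_tR_t+R_t^TP_t+\mu P_t\preceq I\quad\text{for some }\mu\in\mathbb R.\tag{1}$$
*For rational $W$, this can be decided in polynomial time.*

As a consequence, the symmetry assumption can be dropped and $3/2$ can be replaced by the optimal constant $2$.

**Theorem 5.** *Let $W$ be invertible. If $\beta\le2\alpha$, then $f(x)=H(Wx)x$ is invertible. If $W$ is symmetric, then $f$ is invertible if and only if $W$ is definite with condition number at most $2$.*

Section 2 proves Theorems 1 and 2, and Section 3 proves Theorems 4 and 5. Theorem 3 and the running time claims are proved in the Appendix.

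## 2 Diffeomorphisms of the Sphere

### 2.1 Background

We use standard facts about the degree of a continuous map $S\to S$ (Hatcher, 2002, Section 2.2). It is multiplicative and invariant under homotopy. An orthogonal matrix $U$ has degree $\det U$, and a diffeomorphism has degree $1$ or $-1$ according to whether it preserves orientation. Two maps that never take antipodal values at the same point are homotopic.

Write $x=(\xi,z)\in\mathbb R^{d-1}\times\mathbb R$. The stereographic coordinate $w=\xi/(1+z)$ identifies $S$ with $\mathbb R^{d-1}\cup\{\infty\}$ and sends $e_d$ to $0$. Its inverse is $x=(2w,\,1-\|w\|^2)/(1+\|w\|^2)$. Similarities and inversions of $\mathbb R^{d-1}$ extend to diffeomorphisms of $S$. Their compositions are the Möbius maps.

The next lemma is the classical identity on which the proof of MH rests.

**Lemma 1.** *If $x,y\in S$ are distinct, then $H(x-y)x=y$. Hence a continuous $F:S\to S$ without fixed points is an auxiliary reflection with normal $x-F(x)$.*

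*Proof.* We have $\|x-y\|^2=2(x-y)^Tx$, so $H(x-y)x=x-(x-y)$. ∎

### 2.2 Counting Reflections (Proof Sketch)

Suppose an invertible auxiliary reflection $g$ satisfies $g(x)\ne F(x)$ for all $x$. Then $F\circ g^{-1}$ has no fixed point, so $F=(F\circ g^{-1})\circ g$ uses two reflections. We take $g$ to be a rotated inversion in a tiny sphere around one fixed point $p$ of $F$. Far from $p$, the map $g$ takes values near $p$ and $F$ does not. Near $p$, the rotation makes $g$ and $F$ point in different directions.

For the lower bounds, we show that two reflections can reverse orientation only if their unit normals are equal at one point and opposite at another. Both points are fixed, which restricts the fixed set.

### 2.3 Proofs

Section 2.3.1 constructs the factorization. Section 2.3.2 proves that it is optimal.

#### 2.3.1 A Möbius Map Removes All Fixed Points

For an orthogonal $C\in\mathbb R^{(d-1)\times(d-1)}$ and $0<\varepsilon<1$, consider the Möbius map
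$$g_{C,\varepsilon}(w)=\varepsilon\,Cw/\|w\|^2,$$
which exchanges $0$ and $\infty$.

**Lemma 2.** *If $1$ is not an eigenvalue of $C$, then $g_{C,\varepsilon}$ is an auxiliary reflection with a quadratic normal. If $C=I$, it is an auxiliary reflection with normal $x-\lambda e_d$, where $\lambda=(1+\varepsilon)/(1-\varepsilon)$.*

*Proof.* Write $g=g_{C,\varepsilon}$. Since $\|w\|^2=(1-z)/(1+z)$, in the coordinates of $\mathbb R^d$ we have
$$g(x)=\frac{\big(2\varepsilon C\xi,\ (1-z)-\varepsilon^2(1+z)\big)}{\Delta},\qquad \Delta=(1-z)+\varepsilon^2(1+z)>0.$$
Thus $\Delta\cdot(x-g(x))$ is a quadratic polynomial in $x$. A fixed point of $g$ satisfies $\|w\|^2=\varepsilon$ and $Cw=w$. In the first case there is none, and Lemma 1 applies.

For $C=I$, expanding gives
$$\Delta\cdot(x-g(x))=(\Delta-2\varepsilon)(x-\lambda e_d).$$
The vector $x-\lambda e_d$ is nonzero on $S$ because $\lambda>1$. Lemma 1 gives $g(x)=H(x-\lambda e_d)x$ on the dense set where $\Delta\ne2\varepsilon$, and continuity gives it everywhere. ∎

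**Lemma 3.** *Let $F$ be a diffeomorphism of $S$ that fixes $w=0$ and has derivative $A$ there. Suppose $(Cw)^TAw<0$ for all $w\ne0$. Then $F\circ g_{C,\varepsilon}^{-1}$ has no fixed point for small $\varepsilon$.*

*Proof.* We must show that $F$ and $g=g_{C,\varepsilon}$ agree nowhere. By compactness, $(Cw)^TAw\le-c\|w\|^2$ for some $c>0$. Since $F(w)=Aw+o(\|w\|)$, there is a $\delta>0$ such that $F(w)$ is finite and
$$(Cw)^TF(w)<0\qquad\text{for }0<\|w\|\le\delta.$$
At these points $(Cw)^Tg(w)=\varepsilon>0$, so $F(w)\neq g(w)$. Also $F(0)=0\ne\infty=g(0)$.

The set $\{\|w\|\ge\delta\}\cup\{\infty\}$ is compact, and its image under $F$ avoids $0$ by injectivity. So $\|F(w)\|\ge\eta$ on this set for some $\eta>0$, while $\|g(w)\|\le\varepsilon/\delta$. Any $\varepsilon<\min(1,\eta\delta)$ works. ∎

**Lemma 4.** *If $\det A>0$, there is an orthogonal $C$ without eigenvalue $1$ such that $(Cw)^TAw<0$ for all $w\ne0$.*

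*Proof.* Take the polar decomposition $A=OM$, with $M$ positive definite and $O$ orthogonal of determinant $1$. In a suitable orthonormal basis, $O$ is block diagonal with plane rotations and entries $1$. Slightly decrease every rotation angle that equals $\pi$. This gives an orthogonal $O'$ without eigenvalue $-1$. Since $O^TA=M$, the symmetric part of $O'^TA$ is positive definite when $O'$ is close enough to $O$. Take $C=-O'$. ∎

**Theorem 1 (upper bounds).** *One reflection suffices without fixed points, two if orientation is preserved, and three in general.*

*Proof.* Lemma 1 covers maps without fixed points. Suppose $F$ preserves orientation and has a fixed point. Choose orthonormal coordinates in which this point is $e_d$. The derivative $A$ at $w=0$ has positive determinant. Choose $C$ by Lemma 4 and $\varepsilon$ by Lemma 3, and put $g=g_{C,\varepsilon}$. Then
$$F=(F\circ g^{-1})\circ g.$$
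Both factors are diffeomorphisms. By Lemmas 1 and 2, they are auxiliary reflections with normals of the stated kind.

If $F$ reverses orientation, factor $F\circ H(e_1)$ in this way and precompose with $H(e_1)$, whose normal is constant. ∎

#### 2.3.2 Fixed Points Force More Reflections

Suppose $F=f_1$ or $F=f_2\circ f_1$, where $f_i$ is an auxiliary reflection with normal $n_i$. Let $v_1(x)$ and $v_2(x)$ be the unit vectors along $n_1(x)$ and $n_2(f_1(x))$. They are continuous in $x$, and $F(x)$ equals $H(v_1(x))x$ or $H(v_2(x))H(v_1(x))x$, respectively.

**Lemma 5.** *Let a diffeomorphism $F$ be a composition of $k\in\{1,2\}$ auxiliary reflections. If $F(p)=p$ and $v_1(p),\dots,v_k(p)$ are linearly independent, then $I-DF(p)$ has rank at most $k$ on $p^\perp$.*

*Proof.* Each reflection moves its input along its normal, so $x-F(x)$ lies in $L(x)=\operatorname{span}(v_1(x),\dots,v_k(x))$. By independence, the orthogonal projection onto $L(x)$ is continuous near $p$. For a smooth curve $c$ in $S$ with $c(0)=p$, we have
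$$c(s)-F(c(s))=s\,(I-DF(p))c'(0)+o(s).\tag{2}$$
Dividing by $s$ and letting $s\to0$ gives $(I-DF(p))c'(0)\in L(p)$. ∎

**Lemma 6.** *Let $F=f_2\circ f_1$ have degree $-1$. Then $Z_+=\{v_2=v_1\}$ and $Z_-=\{v_2=-v_1\}$ are disjoint, closed, nonempty sets of fixed points of $F$.*

*Proof.* The sets are clearly disjoint and closed. Their points are fixed because $H(\pm v)H(v)=I$. If $Z_-$ is empty, then $(1-s)v_2+sv_1$ never vanishes for $s\in[0,1]$. Hence
$$x\mapsto H\big((1-s)v_2(x)+sv_1(x)\big)H(v_1(x))x$$
is a homotopy from $F$ to the identity, contradicting $\deg F=-1$. If $Z_+$ is empty, apply the same argument with $-v_1$. ∎

*Proof of Theorem 2.* The block diagonal form of $U$ shows that $\det U=(-1)^r$. We first give the constructions.

- If $r=1$, then $U$ is a Householder matrix. If $r=d$, use the normal $(I-U)x$.
- If $r$ is even, then $U$ consists of plane rotations with angles in $[-\pi,\pi]$ and entries $1$. Halving the angles gives an orthogonal $Q$ with $Q^2=U$ and no eigenvalue $-1$. Then $U=(-Q)(-Q)$, and each factor has normal $(I+Q)x$.
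- If $r=d-1$, let the unit vector $p$ span the fixed space. Then $H(p)U$ has no eigenvalue $1$, so $U=H(p)\cdot(H(p)U)$ uses two reflections.
- If $r$ is odd, then $UH(e_1)$ has determinant $1$, so three reflections suffice.

For the lower bounds, let $2\le r\le d-1$. The fixed set of $U$ in $S$ is a sphere of dimension $d-r-1$. At each of its points $p$, the map $I-U$ has rank $r$ on $p^\perp$. Lemma 5 therefore rules out one reflection.

Now let $r$ be odd with $3\le r\le d-2$, and suppose two reflections suffice. Since $r\geq3$, Lemma 5 forces $v_2(p)=\pm v_1(p)$ at every fixed point. By Lemma 6, the fixed set is then a union of two disjoint nonempty closed sets. But it is a sphere of dimension at least $1$, so it is connected. This is a contradiction. ∎

**Theorem 1 (lower bounds).** *For $d\ge3$, the numbers two and three cannot be reduced.*

*Proof.* A nontrivial rotation in one plane has $r=2<d$, so it needs two reflections by Theorem 2.

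For three, consider the glide reflection $F(w)=H(e_1)w+e_2$ of $\mathbb R^{d-1}$. It defines an orientation-reversing diffeomorphism of $S$ whose only fixed point $p$ is $w=\infty$. By Lemma 6, it is not a composition of two auxiliary reflections.

Suppose it is a single one. Then $x-F(x)=a(x)v_1(x)$ with $a(x)=2x^Tv_1(x)$. The function $a$ has no zero on the connected set $S\setminus\{p\}$, so it has constant sign there. Consequently $(x-F(x))/\|x-F(x)\|$ has a limit as $x\to p$.

However, $DF(p)\ne I$ because its determinant is negative. Choose a curve in (2) with $(I-DF(p))c'(0)\ne0$. Along this curve, the limits for $s\downarrow0$ and $s\uparrow0$ are opposite unit vectors. This is a contradiction. ∎

## 3 Normalizing Flows

### 3.1 Background

The likelihood formula of a Normalizing Flow requires every layer to be invertible. MH found that their provably invertible layers performed worse than unconstrained layers initialized at $W=I-U$. Their condition does exclude almost all orthogonal maps. If $W$ is symmetric, then $f(x)=-x$ on a basis of eigenvectors, so the only linear map it can represent is $-I$.

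The condition $\beta\le2\alpha$ includes both families. The matrices allowed by MH have $\beta<\frac32\alpha$. For invertible $W=I-U$ with $U$ orthogonal, we have
$$\Sigma=(I-U)^{-1}+(I-U^T)^{-1}=(I-U)^{-1}(I-U)=I.$$
Moreover, every $W$ with $\|W^{-1}-(I-U)^{-1}\|\le1/6$ in spectral norm has $2/3\le\alpha\le\beta\le4/3$, and so gives an invertible layer. During training, the condition can be enforced by writing
$$W=(I+VV^T+K-K^T)^{-1},\qquad \sigma_{\max}(V)\le1,\quad K\text{ arbitrary}.$$

### 3.2 Invertibility and a Scalar Equation (Proof Sketch)

Substitute $x=Bu$ with $u\neq0$. Then
$$G(u):=f(Bu)=(B-\tau(u)I)u,\qquad \tau(u)=\frac{u^T\Sigma u}{\|u\|^2}\in[\alpha,\beta].$$
Note that $\tau(u)=t$ exactly when $u^TP_tu=0$. For $y\ne0$, define
$$q_y(t)=(R_ty)^TP_t(R_ty).$$
If $t$ is not an eigenvalue of $B$, then $q_y(t)=0$ exactly when $y=G(u)$ for some $u$ with $\tau(u)=t$, namely $u=R_ty$. In particular, distinct zeros give distinct preimages.

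The function $q_y$ is rational. Away from eigenvalues of $B$, it is positive for $t<\alpha$ and negative for $t>\beta$. So invertibility should mean that $q_y$ never crosses zero upwards. Since $\frac{d}{dt}R_t=R_t^2$, we have
$$q_y'(t)=u^TN_tu,\qquad\text{where } u=R_ty\text{ and } N_t=P_tR_t+R_t^TP_t-I.\tag{3}$$
The following form of Finsler's lemma turns this requirement into (1). It is known (see Moré, 1993), and Appendix A.1.2 includes a proof.

**Lemma 7.** *Let $P,N$ be symmetric, with $P$ indefinite. If $u^TPu=0$ implies $u^TNu\le0$, then $N+\mu P\preceq0$ for some $\mu\in\mathbb R$.*

**Computing the Inverse.** If $\beta<2\alpha$, then $k$ steps of bisection on $q_y$ recover $f^{-1}(y)$ with relative error at most $2^{-k}(\beta-\alpha)/(2\alpha-\beta)$. Each step takes $O(d^2)$ arithmetic operations, after $O(d^3)$ preprocessing shared by all inputs. See Appendix A.2.2.

### 3.3 Proofs

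A continuous injection $S\to S$ is onto, since its image is closed and, by invariance of domain, open. Thus $f$ is invertible exactly when $G$ is injective. Sections 3.3.1 and 3.3.2 prove the two directions of Theorem 4, and Section 3.3.3 deduces Theorem 5. Real eigenvalues of $B$ are handled by the following observation.

**Lemma 8.** *If $Bv=tv$ with $t$ real and $v\ne0$, then $t\neq0$, $2t\in[\alpha,\beta]$, and $v^TP_tv=t\|v\|^2\ne0$.*

*Proof.* The matrix $B$ is invertible and $v^T\Sigma v=2t\|v\|^2$. ∎

#### 3.3.1 Invertibility Implies the Matrix Inequality

Assume $G$ is injective and fix $t\in(\alpha,\beta)$. Then $P_t$ is indefinite, and the cone $\{u:u^TP_tu=0\}$ spans $\mathbb R^d$. Indeed, the cone contains $\ker P_t$. It also contains $a\pm b$ whenever $a,b$ are eigenvectors of $P_t$ with $a^TP_ta=1$ and $b^TP_tb=-1$.

Suppose $Bv=tv$ with $v\neq0$. By Lemma 8, $P_tv\ne0$, so some $u$ in the cone has $u^TP_tv\ne0$. Put
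$$u'=u-2\frac{u^TP_tv}{v^TP_tv}\,v.$$
Then $u'\ne u$ and $u'^TP_tu'=0$. Also $u'\neq0$, because $v$ is not in the cone. Hence $G(u')=(B-tI)u'=(B-tI)u=G(u)$, a contradiction. So $R_t$ exists throughout $(\alpha,\beta)$.

Next suppose $u^TP_tu=0$ and $u^TN_tu>0$. Put $y=(B-tI)u$. By (3), $q_y(t)=0$ and $q_y'(t)>0$. So $q_y$ is negative just to the left of $t$ and positive just to the right.

The numbers $\alpha$ and $\beta$ are not both eigenvalues of $B$, since Lemma 8 would then give $\alpha>0>\beta$. If $\alpha$ is not an eigenvalue, then $q_y(\alpha)\ge0$, so $q_y$ has another zero in $[\alpha,t)$. If $\beta$ is not an eigenvalue, then $q_y(\beta)\le0$, so it has another zero in $(t,\beta]$. Either case contradicts injectivity.

Lemma 7 now gives (1). ∎

#### 3.3.2 The Matrix Inequality Implies Invertibility

Assume that, for every $t\in(\alpha,\beta)$, the matrix $R_t$ exists and (1) holds with $\mu=\mu(t)$. Testing (1) on eigenvectors of $\Sigma$ for $\alpha$ and $\beta$ gives
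$$|\mu(t)|\le\frac{\|N_t\|}{\min(t-\alpha,\ \beta-t)}.$$
So $\mu$ is locally bounded. By (3), $q_y'+\mu q_y\le0$ on $(\alpha,\beta)$ for every $y\neq0$.

Let $t_0\in(\alpha,\beta)$ be a zero of $q_y$. Since $q_y$ is a nonzero rational function, it has a leading term $c(t-t_0)^m$ with $c\neq0$ and $m\ge1$. Then
$$cm(t-t_0)^{m-1}+O(|t-t_0|^m)\le0$$
on both sides of $t_0$. This forces $m$ to be odd and $c<0$. Every zero in $(\alpha,\beta)$ is thus a change of sign from positive to negative, so there is at most one.

It follows that, for every $u\ne0$,
$$q_{G(u)}\ge0\ \text{ on }(\alpha,\tau(u)),\qquad q_{G(u)}\le0\ \text{ on }(\tau(u),\beta).\tag{4}$$
We have just proved this when $\alpha<\tau(u)<\beta$. Such $u$ are dense if $\alpha<\beta$, and (4) extends to all $u\ne0$ by continuity at each fixed $t$. If $\alpha=\beta$, then (4) is vacuous.

Now suppose $G(u_1)=G(u_2)=y$ with $u_1\ne u_2$, and let $t_i=\tau(u_i)$ with $t_1\le t_2$. If $t_1<t_2$, then (4) makes $q_y$ vanish on $(t_1,t_2)$, which is impossible. So $t_1=t_2=t$, and $v=u_1-u_2$ satisfies $Bv=tv$.

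By assumption, this forces $t\in\{\alpha,\beta\}$, so $P_t$ is semidefinite. Then $u_i^TP_tu_i=0$ implies $P_tu_i=0$. Hence $P_tv=0$, contradicting Lemma 8. ∎

#### 3.3.3 The Optimal Constant Is Two

*Proof of Theorem 5.* Let $\beta\le2\alpha$, which implies $\alpha\ge0$. Any $t\in(\alpha,\beta)$ satisfies $t>0$ and $2t>\beta$. So $B-tI$ has negative definite symmetric part. Therefore $R_t$ exists and $x^TR_tx\le0$ for all $x$.

The identity $t\,u^TP_tu=\|Bu\|^2-\|(B-tI)u\|^2$ gives
$$t\,q_y(t)=\|BR_ty\|^2-\|y\|^2.$$
Differentiate, and use that $B$ and $R_t$ commute. With $u=R_ty$, we get
$$u^T(P_t+tN_t)u=2(Bu)^TR_t(Bu)\le0.$$
Since $u$ is arbitrary, (1) holds with $\mu=1/t$. Theorem 4 shows that $f$ is invertible.

Now let $W$ be symmetric. Replacing $W$ by $-W$ does not change $f$, so we may assume the largest eigenvalue $b_{\max}$ of $B$ is positive. We have $\alpha=2b_{\min}$ and $\beta=2b_{\max}$. If $b_{\max}\le2b_{\min}$, the first part applies. Otherwise the eigenvalue $b_{\max}$ lies in $(\alpha,\beta)$, and Theorem 4 shows that $f$ is not invertible. ∎

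## 4 Examples

**Orthogonal Matrices.** The matrix $\operatorname{diag}(-1,-1,1)$ is not a single auxiliary reflection for any continuous network. The matrix $\operatorname{diag}(-1,-1,-1,1,1)$ needs three auxiliary reflections, as many as it needs ordinary ones. In contrast, every rotation in every dimension is one linear auxiliary reflection applied twice.

**Invertibility in the Plane.** Let $d=2$, let $x\in S$ have angle $\theta$, and let $Wx$ have angle $\varphi(\theta)$. Then $f(x)$ has angle $2\varphi(\theta)-\theta+\pi$, and $\varphi'=\det W/\|Wx\|^2$. If $\det W<0$, then $f$ has degree $-3$ and is not invertible. If $\det W>0$, it has degree $1$ and is invertible exactly when $\sigma_{\max}(W)\le2\sigma_{\min}(W)$.

For instance, $W^{-1}=\left(\begin{smallmatrix}1&-3\\3&-1\end{smallmatrix}\right)$ has singular values $4$ and $2$ and gives an invertible layer, although $\Sigma=\operatorname{diag}(2,-2)$ is indefinite. So Theorem 4 covers strictly more matrices than Theorem 5.

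## 5 Related Work

**Auxiliary Reflections.** The closest work is MH, to which the layer, its use for orthogonal matrices and the invertibility problem are due. We know of no later improvement of their representation or invertibility theorems.

**Products of Reflections.** With constant normals, $U$ needs exactly $\operatorname{rank}(I-U)$ reflections, by the Cartan–Dieudonné theorem in the form of Scherk (1950). Theorem 2 is the analogue for variable normals. Householder flows (Tomczak and Welling, 2016) use normals that do not depend on the reflected vector. Kong and Chaudhuri (2020) prove limits on their expressive power.

**Universal Flows.** Rezende et al. (2020) use Möbius maps in flows on spheres, and bisection to invert flows on the circle. Ishikawa et al. (2022) study universality of invertible networks on Euclidean space. Lukackiĭ showed that the Möbius group and one further map generate a dense subgroup of the identity component of the diffeomorphism group (see Kollár and Mangolte, 2009). That density statement gives no bound on the number of factors.

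**Similar Ideas.** Plakhov, Tabachnikov and Treschev (2016) count the mirrors needed to realize local diffeomorphisms of light beams in $\mathbb R^3$. Their normals must come from surfaces, so their problem differs from ours. Our equation $q_y(t)=0$ is a secular equation in the sense of Golub (1973). For positive definite $W$, the layer reflects rays from the origin in the ellipsoid $x^TWx=1$. In the plane, the constant $2$ then corresponds to a classical fact: the central pedal curve of an ellipse is convex exactly when the axis ratio is at most $\sqrt2$.

## 6 Conclusion

Three auxiliary reflections represent every diffeomorphism of the sphere, and this is optimal for all $d\ge3$. For a single linear layer, we characterized invertibility and gave a simple invertible family that contains both the orthogonal and the symmetric constructions of MH. We have not bounded the network widths in Theorem 3, treated maps that act differently on spheres of different radii, or run training experiments.

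## A Appendix

### A.1 Proofs

#### A.1.1 Theorem 3

**Lemma 9.** *For odd $d$, every auxiliary reflection has degree $-1$. Hence, if $f$ is a composition of $j$ auxiliary reflections and $\deg F\ne(-1)^j$, then $f(x)=-F(x)$ for some $x\in S$.*

*Proof.* Normalize $n$ to unit length and define $\Phi:S\times S\to S$ by $\Phi(x,v)=H(v)x$. The homology of $S\times S$ in dimension $d-1$ is generated by the two factors. So $x\mapsto\Phi(x,n(x))$ has degree
$$\deg\Phi(\cdot,v_0)+\deg n\cdot\deg\Phi(x_0,\cdot)$$
for any $x_0,v_0\in S$. The first term is $-1$. The map $\Phi(x_0,\cdot)$ is unchanged by precomposition with $-I$, which has degree $-1$. Its degree is therefore $0$. The last claim holds because maps that are nowhere antipodal have equal degree. ∎

*Proof of the upper bound in Theorem 3.* We first approximate $F$ by compositions of at most $k$ diffeomorphisms that are auxiliary reflections with $C^1$ normals. Theorem 1 does this exactly, unless $d$ is even and $F$ reverses orientation.

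In that case $F$ has a fixed point, since otherwise it would be homotopic to $-I$, which has degree $1$. Place the fixed point at $w=0$. Write the derivative there as $MO$, with $M$ positive definite and $O$ orthogonal of determinant $-1$. As $d-1$ is odd, $-O^T$ has determinant $1$. So $-O^T=e^K$ for a skew-symmetric $K$.

Let $\chi$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1,\infty)$. Put
$$h_\delta(w)=e^{\chi(\|w\|/\delta)K}w.$$
This map preserves $\|w\|$ and is the identity for $\|w\|\ge\delta$. It is a diffeomorphism of $S$, with inverse obtained by replacing $K$ by $-K$. Thus $F\circ h_\delta\to F$ uniformly as $\delta\to0$.

The derivative of $F\circ h_\delta$ at $0$ is $-M$, so Lemma 3 applies with $C=I$. By Lemmas 1 and 2, $F\circ h_\delta$ is a composition of two auxiliary reflections of the required kind.

To pass to networks we use two published facts. First, $\tanh$ networks with one hidden layer approximate any $C^1$ function on $\mathbb R^d$, together with its first derivatives, uniformly on compact sets (Hornik, 1991). Second, the diffeomorphisms of a closed manifold form an open set in the $C^1$ topology (Hirsch, 1976, Chapter 2).

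Extend each normal to a $C^1$ function on $\mathbb R^d$ and approximate it in $C^1$ on $S$. Close approximations have no zeros on $S$, and their auxiliary reflections converge in $C^1$ to the original factor. They are therefore eventually diffeomorphisms, and their compositions converge uniformly. ∎

*Proof of the lower bound in Theorem 3.* Let $F$ be the Möbius map $w\mapsto2H(e_1)w$. It has degree $-1$ and fixes $p=e_d$, where $I-DF(p)$ is invertible. The identity is at uniform distance $2$ from $F$. For odd $d$, so is every composition of two auxiliary reflections, by Lemma 9. It remains to bound the distance to a single reflection.

Let $\Pi$ be the orthogonal projection onto $p^\perp$, and put $X(x)=\Pi(x-F(x))$. This map vanishes at $p$ and has invertible derivative there. So, for a small closed cap $\Omega$ around $p$, it restricts to a map $\partial\Omega\to p^\perp\setminus\{0\}$ of degree $\pm1$. Choose $\Omega$ so that also $\|x-p\|<1/4$ and $\|x-F(x)\|<1/4$ on $\Omega$.

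Suppose an auxiliary reflection $f$ with unit normal $v$ satisfies
$$\sup_S\|f-F\|<\min\Big(\tfrac14,\ \min_{\partial\Omega}\|X\|\Big).$$
Write $x-f(x)=a(x)v(x)$ with $a=2x^Tv$. On $\Omega$ we have $|a|<1/2$, so $|p^Tv|\le|x^Tv|+1/4<1/2$. Hence $\Pi v$ has no zero on $\Omega$, and its restriction to $\partial\Omega$ is null-homotopic in $p^\perp\setminus\{0\}$.

On $\partial\Omega$ we have $\|a\Pi v-X\|<\|X\|$. So $a$ has no zero there, and $a\Pi v$ is homotopic to $X$ in $p^\perp\setminus\{0\}$. Since $d\ge3$, the boundary $\partial\Omega$ is connected and $a$ has constant sign on it. Thus $X|_{\partial\Omega}$ is homotopic to $\pm\Pi v$, contradicting its nonzero degree. ∎

#### A.1.2 Lemma 7

*Proof.* Let $u^TPu=1$ and $v^TPv=-1$. The polynomial
$$(u+sv)^TP(u+sv)=1+2s\,u^TPv-s^2$$
has roots $s_1>0>s_2$ with $s_1s_2=-1$. By hypothesis, $(u+s_iv)^TN(u+s_iv)\le0$ for $i=1,2$. Adding these inequalities with weights $-s_2$ and $s_1$ gives
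$$(s_1-s_2)(u^TNu+v^TNv)\le0.$$
Both kinds of vectors exist because $P$ is indefinite. So there is a real $\mu$ with $v^TNv\le\mu\le-u^TNu$ for all such $u,v$. By scaling, $x^T(N+\mu P)x\le0$ whenever $x^TPx\ne0$. The hypothesis covers the remaining $x$. ∎

### A.2 Algorithms

#### A.2.1 Deciding Invertibility

Put $E_t=B-tI$ and
$$L(t,\mu)=E_t^TE_t-E_t^TP_t-P_tE_t-\mu E_t^TP_tE_t.$$
When $E_t$ is invertible, congruence by $E_t$ turns (1) into $L(t,\mu)\succeq0$. The condition of Theorem 4 is therefore
$$\forall t\ \exists\mu:\quad P_t\succeq0\ \text{ or }\ -P_t\succeq0\ \text{ or }\ \big(\det E_t\ne0\text{ and }L(t,\mu)\succeq0\big).$$
A symmetric matrix $M$ is positive semidefinite exactly when all coefficients of $\det(zI+M)$ are nonnegative. So this sentence involves $O(d)$ polynomials of degree $O(d)$ in two variables. For rational $W$, their coefficients have polynomial bit length and can be computed in polynomial time by interpolation.

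For a fixed number of variables, cylindrical algebraic decomposition decides such a sentence in time polynomial in its size, the degrees and the coefficient lengths (Collins, 1975). This completes the proof of Theorem 4. ∎

#### A.2.2 Inverse Using Bisection

Let $\beta<2\alpha$, let $y=f(x)\neq0$, and put $t_*=\tau(Wx)$. By (4) and injectivity, $q_y(t)$ has the sign of $t_*-t$ on $(\alpha,\beta)$. After $k$ bisection steps starting from $[\alpha,\beta]$, the midpoint $t$ satisfies $|t-t_*|\le2^{-k-1}(\beta-\alpha)$.

Return $\hat x=R_tBy$. Since $By=(B-t_*I)x$, we have
$$\hat x-x=(t-t_*)R_tx.$$
The symmetric part of $tI-B$ is at least $(\alpha-\beta/2)I$, so $\|R_t\|\le2/(2\alpha-\beta)$. Therefore
$$\|\hat x-x\|\le2^{-k}\,\frac{\beta-\alpha}{2\alpha-\beta}\,\|x\|.$$
Given $\alpha$ and $\beta$, the preprocessing consists of computing $B$ and an orthogonal Hessenberg reduction of it, which takes $O(d^3)$ operations. Each evaluation of $R_ty$, and hence of $q_y(t)$, then takes $O(d^2)$ operations. ∎
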